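\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\ALR}{{\rm ALR}_n}

\begin{document}

\begin{center}
{\bf OPTIMAL SPARSE MIXTURE DETECTION BEYOND THRESHOLDING WHEN POWER IS MONOTONE IN UP TO THREE COVARIATES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chan (2023) showed that the higher criticism (HC) test statistic attains the optimal phase transition in a heterogeneous sparse mixture once it is thresholded on sample size. This relies on knowing how the hypotheses rank in power. We suppose only that power increases with each of at most three covariates, whose values are arbitrary. The p-values are independent and uniform under the global null. Their non-null distribution functions are concave and stochastically ordered, and are otherwise unrestricted. We construct from the covariates alone a randomized polynomial-time test, an average of likelihood ratios on trees, that attains the minimax phase transition of every such mixture. It needs a mixing fraction at most $n^{o(1)}$ times that needed by the best test that knows the distributions but not the ranking. We also show that thresholding with Bonferroni calibration cannot do this. In an explicit mixture with two covariates our test is asymptotically powerful, while every Bonferroni combination of HC or other symmetric tests on up to $\exp(n^c)$ prespecified subsets, for a small $c>0$, has worst-case power asymptotically no larger than its nominal level.
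\end{abstract}

\section{Introduction}

The phase transition of sparse mixture detection was found by Ingster (1997), and Donoho and Jin (2004) showed that the higher criticism (HC) test statistic attains it without knowledge of the parameters. Cai and Wu (2014) and Ditzhaus (2019) treated general homogeneous mixtures. Prompted by the frequency table problem of Donoho and Kipnis (2022), Chan (2023) considered hypotheses with unequal sample sizes. There the HC test statistic is not optimal, and optimality is restored by maximizing it over the subsets on which the sample size exceeds a threshold.

Thresholding works because the sample size ranks the hypotheses by power. Often no such ranking is available. The power to detect a genetic association, for example, grows with the sample size, the minor allele frequency and the genotyping quality, and the trade-off between them may be unknown. The covariates then give only a partial order. We ask whether one computable test still attains the optimal phase transition, whatever the covariate values and the response distributions.

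Theorem 1 answers yes for up to three covariates, when the p-values are independent and their non-null distribution functions are concave and stochastically ordered. The comparison is made separately for each collection of distributions, against the minimax test designed for that collection, and it covers all levels of sparsity. Theorem 2 shows that a new kind of test statistic is needed. With two covariates the evidence can consist of a slight excess of pairs of small p-values at comparable hypotheses. Bonferroni combinations of subset HC tests or subset scans miss this excess, even with $\exp(n^c)$ subsets for a small $c>0$, and they have a strictly worse phase transition.

Signals on an unknown structured set were studied by Arias-Castro, Cand\`es, Helgason and Zeitouni (2008) and Addario-Berry, Broutin, Devroye and Lugosi (2010), with computational limits considered by Choi, Patil and Rinaldo (2026). Kou and Walther (2022) adapted the HC test statistic to blocks, and Wei, Wainwright and Guntuboyina (2019) studied testing against convex cones, including the monotone cone. These works concern Gaussian mean shifts. In our problem a random and possibly tiny fraction of the structured set is non-null, which is what makes coincidences informative. Duan, Ramdas, Balakrishnan and Wasserman (2020) gave valid global tests that use covariates and structural constraints.

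The proof of Theorem 1 reduces an arbitrary design to polynomially many experiments on complete trees, in which symmetry makes the likelihood ratio test minimax. We borrow the averaging of likelihood ratios from Chan and Walther (2013) and the use of monotone tests from Birnbaum (1954). Our decomposition of orthants is in the spirit of range trees (Bentley, 1979). The splitting of a tree into regular subtrees is a standard pigeonhole argument, see Keleti and Shmerkin (2019).

We do not obtain a closed form for the phase transition, and we make no claim for four or more covariates. The running time is a polynomial of large degree.

\subsection{Layout}

Section 2 sets up the testing problem. Section 3 states the optimality theorem and constructs the test, and Section 4 shows that thresholding is not optimal. The proofs are in Sections 5--7.

\subsection{Notations}

Let $[n]=\{1,\ldots,n\}$ and let $\#A$ be the size of a set $A$. Inequalities between vectors or functions hold pointwise. Total variation distance, with values in $[0,1]$, is written $\|P-P'\|$. Let $\cF$ be the set of concave distribution functions $F$ on $[0,1]$ with $F(0)=0$. Each has a nonincreasing density and satisfies $F\geq F_0$, where $F_0(t)=t$. Let
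$$F^{[\rho]}=(1-\rho)F_0+\rho F,\qquad 0\leq\rho\leq1.$$
A $\rho$-sample of a set keeps each element independently with probability $\rho$. A quantity is {\it moderate} if it is at most $\exp\{C(\log n)^{4/5}\}$ for an absolute constant $C$. In the proofs $n$ is taken to be large.

\section{Sparse mixtures ordered by covariates}

Hypothesis $i\in[n]$ has a p-value $p_i$ and a known covariate vector $x_i\in\mathbb R^d$. Write $i\succ j$ if $x_i\geq x_j$ and $x_i\neq x_j$, or if $x_i=x_j$ and $i<j$. A {\it ranking} is a permutation $\sigma$ of $[n]$ such that $\sigma(i)<\sigma(j)$ whenever $i\succ j$. A set $U$ is an {\it upper set} if $j\in U$ and $i\succ j$ imply $i\in U$.

Under the global null $P_0$ the p-values are i.i.d.\ uniform. Let $G_1\geq\cdots\geq G_n$ belong to $\cF$. Under the alternative $P_\sigma$ the p-values are independent, with
\begin{equation}\label{model}
p_i\sim(1-\epsilon)F_0+\epsilon G_{\sigma(i)},\qquad i\in[n],
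\end{equation}
for an unknown ranking $\sigma$. The risk of a test $\phi$ and the minimax risk are
$${\rm Risk}(\phi,\epsilon)=E_0\phi+\max_\sigma E_\sigma(1-\phi),\qquad
{\rm Risk}^*(\epsilon)=\inf_\phi{\rm Risk}(\phi,\epsilon).$$
The infimum is over all tests, including those that depend on $\epsilon$ and the $G_r$. The covariates and the $G_r$ may change with $n$. A sequence of tests is asymptotically powerful if its risk tends to 0. The optimal phase transition is
$$b=\sup\{\beta\geq0:\ \limsup_{n\to\infty}{\rm Risk}^*(n^{-\beta})<1\},$$
with $\sup\emptyset=0$. No test is asymptotically powerful for $\epsilon=n^{-\beta}$ when $\beta>b$.

\medskip
{\sc Example 1}. Let $p_i$ be the one-sided p-value, randomized if necessary, of the sum of $K_i$ observations from an exponential family, and let the non-null parameter be $\theta>0$. By the Neyman--Pearson lemma its non-null distribution function is in $\cF$ and increases with $K_i$. With $d=1$ and $x_i=K_i$ there is only one ranking, and (\ref{model}) is the one-sided form of the model of Chan (2023), conditioned on the sample sizes. If instead $K_i$ is an unobserved effective sample size, given by an unknown nondecreasing function of $x_i$, and only the p-values are reported, then $\sigma$ is unknown. Since each $G_r$ may itself be a mixture with $F_0$, the chance of being non-null may also depend on the rank.

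\medskip
{\sc Example 2}. Let the hypotheses be the nodes of a rooted tree, each at least as powerful as its descendants. A node is an ancestor of another exactly when it comes first in both the left-to-right and the right-to-left preorder traversals. Every such hierarchy is therefore a design with $d=2$.

\section{Optimality of an average likelihood ratio on trees}

In Section 3.1 we construct a randomized test statistic $\ALR$ from the covariates and the p-values. It uses neither $\epsilon$ nor the $G_r$.

\begin{thm}\label{thm1}
There are absolute constants $C$ and $n_0$ such that the following holds for $n\geq n_0$, $d\leq3$ and all $x_1,\ldots,x_n\in\mathbb R^d$. The statistic $\ALR$ is computable in time polynomial in $n$, and $P_0(\ALR\geq n)\leq n^{-1}$. For all $G_1\geq\cdots\geq G_n$ in $\cF$ and all $0<\epsilon\leq1$, at least one of the following holds.

\smallskip\noindent
{\rm(a)} ${\rm Risk}^*(\epsilon')\geq1-\frac{2}{\log n}$ for all $\epsilon'\leq\epsilon\exp\{-C(\log n)^{4/5}\}$.

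\smallskip\noindent
{\rm(b)} At mixing fraction $\epsilon$, $P_\sigma(\ALR\geq n)\geq1-n^{-1}$ for every ranking $\sigma$.

\smallskip\noindent
Consequently the test that rejects when $\ALR\geq n$ is asymptotically powerful for $\epsilon=n^{-\beta}$ whenever $0\leq\beta<b$.
\end{thm}

{\sc Remarks}. Knowing the response distributions, or having unlimited computing time, thus does not move the phase transition. The theorem also shows that the transition is sharp for every such design: the minimax risk falls from near 1 to near 0 while $\epsilon$ changes by a factor $n^{o(1)}$. The assumption $d\leq3$ enters only through Lemma \ref{skel}.

\subsection{Construction of the test statistic}

Let $m=\lceil\log_2n\rceil$, $R=\lceil(\log n)^{1/5}\rceil$, $H=2R+1$ and
$$L=39(R+1)(m+1)^5(R+m+1)^{3R}.$$
Let $B$ be the least power of two that is at least $2^{\lceil3m/R\rceil}(R+m+1)^3$. The quantities $B$, $L^{RH}$ and $n^{1/R}$ are moderate. For an integer $0\leq r\leq n$, let $\langle r\rangle=r$ if $r\leq R$, and otherwise let $\langle r\rangle$ be $r$ rounded up to a power of two. It takes at most $R+m+1$ values. Lemmas \ref{skel}--\ref{net} below are proved in Section 6.3.

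A {\it skeleton} is a rooted tree with all leaves at depth $H$ and at most $B$ children per node. Each non-root node $v$ carries a set $E_v\subset[n]$. The {\it pool} of a node is the union of the sets of its children. Each leaf $\ell$ also carries an upper set $O_\ell$ and a nonempty set $C_\ell\subset O_\ell$, and the $C_\ell$ are pairwise disjoint. We require two conditions.

\smallskip\noindent
(A1) The sets along any root-to-leaf path are disjoint, nonempty sets of siblings are distinct, and each $i$ lies in at most $L$ pools.

\smallskip\noindent
(A2) The sets on the path to $\ell$ cover $O_\ell$, and each of them satisfies
$$\#(E_v\cap O_\ell)\geq\max\{\tfrac12\#E_v,\ \min(\#E_v,R)\}.$$

\begin{lem}\label{skel}
For $d\leq3$ one can compute in polynomial time a list of skeletons such that, for every nonempty upper set $U$, one of them satisfies
$$\sum_{\ell:\,O_\ell\subset U}\#C_\ell\geq\frac{\#U}{4m+8}.$$
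\end{lem}

\begin{lem}\label{reg}
Any set of leaves of a skeleton can be split, in polynomial time, into at most $(1+\log_2B)^H$ classes with the following property. For each class there are powers of two $D_1,\ldots,D_H$ such that, in the subtree spanned by the class, every node at depth $j-1$ has more than $D_j/2$ and at most $D_j$ children.
\end{lem}

\begin{lem}\label{net}
Let $t_0=2^{-3m}$. One can compute in polynomial time a list of piecewise linear members of $\cF$ such that every $F\in\cF$ has an $\hat F$ in the list with
$$\hat F\leq F\mbox{ on }[0,1],\qquad F-F_0\leq4(\hat F-F_0)+t_0\mbox{ on }[t_0,1].$$
\end{lem}

{\it Frames}. In each skeleton of Lemma \ref{skel}, group the leaves $\ell$ according to $(w,s_1,\ldots,s_H)$. Here $w$ is $\#C_\ell$ rounded up to a power of two, and $s_j=\langle\#E_v\rangle$ for the node $v$ at depth $j$ on the path to $\ell$. Split each group by Lemma \ref{reg}. The subtree spanned by a resulting class is a {\it frame}, and its pools are formed within this subtree. A skeleton has a moderate number of frames.

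Embed each frame in the complete tree in which a node at depth $j-1$ has $D_j$ children. Give each such node $Bs_j$ {\it slots}. At a node of the frame, reserve a distinct slot for each member of its pool.

\smallskip
{\it Templates}. A {\it template} is a frame together with powers of two $N_j\leq D_j$, $1\leq j\leq H$, such that $N_j=1$ or $N_j\geq2^R$ whenever $0<s_j<R$. Its {\it size} is $w\prod_jN_j$. Let
\begin{equation}\label{uj}
u_j=\left\{\begin{array}{ll}
s_j&\mbox{if }s_j=0,\mbox{ or if }s_j<R\mbox{ and }N_j=1,\cr
\max(R,\lfloor\frac{s_j}{4L}\rfloor)&\mbox{otherwise.}
\end{array}\right.
\end{equation}
Then $u_j\leq Bs_j\leq8BLu_j$. In a {\it configuration} of the complete tree the root is active, each active node at depth $j-1$ has exactly $N_j$ active children and $u_j$ active slots, and nothing else is active.

The {\it template experiment} for $F\in\cF$ has one observation in each slot. Under its null the observations are i.i.d.\ uniform. Under its alternative a configuration is drawn uniformly, and the observations are then independent, with distribution $F$ in active slots and $F_0$ in the others. Let $f$ be the density of $F$ and $e_r$ the $r$th elementary symmetric polynomial. The likelihood ratio is the root value of the recursion
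\begin{equation}\label{rec}
Z_v=\frac{e_{u_j}(f(y):y\mbox{ observed at }v)}{\binom{Bs_j}{u_j}}\cdot
\frac{e_{N_j}(Z_c:c\mbox{ a child of }v)}{\binom{D_j}{N_j}}
\end{equation}
for $v$ at depth $j-1$, with $Z_v=1$ at the leaves. It is nonincreasing in every observation. It is also invariant under automorphisms of the tree and permutations of the slots at a node. These act transitively on configurations, so the likelihood ratio has the same distribution under every configuration.

\smallskip
{\it Allocations}. An {\it allocation} for a frame sends each $i\in[n]$, independently, to at most one of the pools containing it, each of these having probability $1/L$. Put $p_i$ in its reserved slot in that pool, and fill all remaining slots with independent uniform variables. Draw $n$ independent allocations for each frame.

Define $\ALR$ to be the average of the likelihood ratios (\ref{rec}) over all templates, the $n$ allocations of their frames, and all $\hat F$ in the list of Lemma \ref{net}. The number $J$ of terms is $n^{O(1)}$. A frame has at most $n$ leaves, so its complete tree has at most $2^Hn$ leaves and each term is computable in polynomial time. Every term has mean 1 under $P_0$, so $P_0(\ALR\geq n)\leq n^{-1}$.

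\section{Non-optimality of thresholding with two covariates}

A {\it subset test} is given by sets $A_1,\ldots,A_M\subset[n]$, fixed before the p-values are seen, and events $\mathcal E_1,\ldots,\mathcal E_M$. The event $\mathcal E_j$ depends only on $(p_i)_{i\in A_j}$ and is invariant under their permutations. The test rejects when some $\mathcal E_j$ occurs, and its {\it nominal level} is $\alpha=\sum_jP_0(\mathcal E_j)$.

The events may be defined by the HC, Berk--Jones, Fisher, Stouffer or minimum p-value statistics, with arbitrary critical values, and the sets need not be orthants. With Bonferroni calibration, the threshold HC and rank-adjustment tests of Chan (2023) are subset tests.

Let $n$ be a fourteenth power, and index the hypotheses by $(g,j)\in[\sqrt n]^2$, with covariates $(g\sqrt n+j,\,-g\sqrt n+j)$. They form $\sqrt n$ mutually incomparable chains of length $\sqrt n$. Let $k=n^{5/7}$, $t=1/k$ and
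\begin{equation}\label{ex}
G_r={\rm Uniform}(0,t)\mbox{ for }r\leq k,\qquad G_r=F_0\mbox{ for }r>k.
\end{equation}

\begin{thm}\label{thm2}
Consider this design and {\rm(\ref{ex})}, with $\epsilon=n^{-\beta}$, $\beta=\frac47+\gamma$ and $0<\gamma<\frac1{56}$. Every sequence of subset tests with $\log M\leq n^{\gamma/4}$ and nominal level $\alpha\leq1$ satisfies
$$\min_\sigma P_\sigma({\rm reject})\leq\alpha+o(1).$$
The test that rejects when $\ALR\geq n$ is asymptotically powerful.
\end{thm}

{\sc Remarks}. Suppose that the top $k$ ranks fill $n^{3/14}$ whole chains. Under the null, the number of chains with two p-values below $t$ is of order $n^{1/14}$, and the alternative adds a number of order $n^{1/14-2\gamma}$. No single such chain is remarkable, and neither is the total number of p-values below $t$. The excess of these chains is nevertheless much larger than the standard deviation of their count, which is of order $n^{1/28}$.

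\section{Comparison of mixtures}

For a random set $W\subset[n]$ and $F\in\cF$, let the $p_i$ be independent given $W$, with distribution $F$ on $W$ and $F_0$ elsewhere. Let $\tau(W,F)$ be the total variation distance between their joint distribution and $P_0$. If $X$ is a $\rho$-sample of $W$ then $\tau(X,F)=\tau(W,F^{[\rho]})$.

\begin{lem}\label{comp}
Let $p\sim P$, a finite mixture of product distributions with factors in $\cF$.

\smallskip\noindent
{\rm(a)} Let $t\geq0$. If $p'\sim P'$ can be coupled with $p$ so that $p_i'\leq\max(p_i,t)$ for all $i$, except with probability $\eta$, then
$\|P-P_0\|\leq\|P'-P_0\|+\eta+nt$. In particular $\tau(W,F)$ increases with $F$, and $\tau(W,F)\leq\tau(W',F)+P(W\not\subset W')$.

\smallskip\noindent
{\rm(b)} Let $W_1,\ldots,W_T$ be independent random sets and let $F^1,\ldots,F^T\in\cF$. Suppose that given these sets the $p_i$ are independent, and that the distribution function of $p_i$ is either $F_0$ or at most $(F^l)^{[1/T]}$ for some $l$ with $i\in W_l$. Then $\|P-P_0\|\leq\sum_l\tau(W_l,F^l)$.
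\end{lem}

\begin{proof}
(a) The density of $P$ is nonincreasing in each coordinate. The set $A$ on which it exceeds 1 is therefore closed under decreasing coordinates, and $\|P-P_0\|=P(A)-P_0(A)$. Let $A'=A\cup\{\min_ip_i\leq t\}$. When the coupling succeeds, $p\in A$ implies $p'\in A'$. Hence $P(A)\leq P'(A')+\eta$, while $P_0(A')\leq P_0(A)+nt$.

(b) Generate independent vectors of p-values from $(W_l,F^l)$, $1\leq l\leq T$. For each $i$ independently, let $p_i'$ be the $i$th coordinate of a uniformly chosen vector. This operation maps $T$ independent null vectors to a null vector, so the distribution of $p'$ is within $\sum_l\tau(W_l,F^l)$ of $P_0$. Given the sets, the $p_i'$ are independent, and $p_i'$ has distribution function at least $(F^l)^{[1/T]}$ whenever $i\in W_l$. Apply (a) with $t=\eta=0$.
\end{proof}

\begin{lem}\label{samp}
Let $X$ be a uniformly chosen $u$-element subset of a set $A$ with $\#A\leq\Theta u$. Let $S\subset A$, and suppose that $\#S\leq u$ or $u\geq R$. Let $\rho(\Theta)=n^{-3/R}/(3R\Theta)$. Then $X$ can be coupled to contain a $\rho(\Theta)$-sample of $S$, except with probability $n^{-3}$.
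\end{lem}

\begin{proof}
Write $\rho=\rho(\Theta)$. If $u\geq R$, a $\rho$-sample of $A$ has more than $u$ elements with probability at most $(e\Theta\rho)^u\leq n^{-3}$. Adding or deleting uniformly chosen elements turns it into $X$. If $\#S\leq u<R$, examine the elements of $S$ in turn. Given the earlier outcomes, each lies in $X$ with probability at least $1/\#A\geq\rho$, so the coupling can be made without error.
\end{proof}

The next lemma trades a loss in the size of an upper set for a loss in the mixing fraction.

\begin{lem}\label{grow}
For every moderate $\Lambda\geq1$ there is a moderate $\Lambda'\geq1$ with the following property. Let $k\in[n]$, $F\in\cF$, and let $W$ be a random upper set with $P(\#W\geq k/\Lambda)\geq1/\Lambda$. Then there is a random upper set $W^*$, always of size at least $k$, such that
$$\tau(W^*,F^{[1/\Lambda']})\leq\Lambda'\tau(W,F)+n^{-1}.$$
\end{lem}

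\begin{proof}
Let $u=\lceil k/(2\Lambda)\rceil$. Suppose first that $P(\#(W\cap A)\geq u)<1/(2\Lambda)$ for every set $A$ of size $k$. Take $T=\lceil16\Lambda^2\log n\rceil$ independent copies of $W$. As long as their union has fewer than $k$ elements, the next copy adds at least $k/(2\Lambda)$ elements with probability at least $1/(2\Lambda)$. By Chernoff's bound the union reaches size $k$ except with probability $n^{-1}$. Let $W^*$ be the union if it does, and $[n]$ if it does not. By Lemma \ref{comp},
$$\tau(W^*,F^{[1/T]})\leq T\tau(W,F)+n^{-1}.$$

Otherwise $P(\#(W\cap A)\geq u)\geq1/(2\Lambda)$ for some $A$ of size $k$. Let $X$ be a uniform $u$-element subset of $A$. The likelihood ratio test attaining $\tau(X,F)$ is a symmetric nonincreasing function of $(p_i)_{i\in A}$. Apply it to p-values generated from $(W,F)$. Given $W$, its power minus its size is nonnegative, and is at least $\tau(X,F)$ when $\#(W\cap A)\geq u$. Hence $\tau(X,F)\leq2\Lambda\tau(W,F)$.

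With $\rho=\rho(2\Lambda)$, Lemmas \ref{comp} and \ref{samp} now give $\tau(S,F^{[\rho]})\leq2\Lambda\tau(W,F)+n^{-3}$ for fixed $S\subset A$ with $\#S\leq u$. The left side depends only on $\#S$, so the bound holds for every fixed set of at most $u$ elements. Let $W^*$ be any fixed upper set of size $k$. It is a disjoint union of at most $3\Lambda$ such sets, and total variation is subadditive over products, so
$$\tau(W^*,F^{[\rho]})\leq6\Lambda^2\tau(W,F)+n^{-1}.$$
In both cases $\Lambda'=\max(T,1/\rho)$ suffices.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

Lemma \ref{find} is proved in Section 6.2.

\begin{lem}\label{find}
There is a moderate $\Lambda_1\geq1$ such that, for every nonempty upper set $U$, the following holds with probability at least $1-\frac1{2n}$ over the allocations. There are a template of size at least $\#U/\Lambda_1$, an allocation drawn for its frame, and a configuration all of whose active slots receive p-values $p_i$ with $i\in U$.
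\end{lem}

Let $\Lambda_2=2^{H+3}\Lambda_1$, and let $\Lambda_3$ be the $\Lambda'$ of Lemma \ref{grow} for $\Lambda=\Lambda_2$. Let
$$\delta=\frac1{\Lambda_3(\log n)^3},\qquad T=\lceil2\delta^{-2}(\log n)^2\rceil,\qquad\rho=\rho(8BL).$$
The quantities $T$ and $1/\rho$ are moderate. For $0\leq l\leq\lfloor\log_2n\rfloor$ let $F^l=G_{2^l}^{[\epsilon]}$, and let $\hat F^l$ be its approximation in Lemma \ref{net}.

Say that $l$ is {\it hidden} if, for some template of size at least $2^l/\Lambda_1$, the null and alternative of the template experiment for $(\hat F^l)^{[1/T]}$ are within $\delta$ in total variation. We show that (a) holds if every $l$ is hidden, and that (b) holds otherwise.

The last assertion of the theorem then follows. If $\beta<b$, there is $\beta'>\beta$ for which ${\rm Risk}^*(n^{-\beta'})$ is eventually bounded away from 1. So (a) fails for $\epsilon=n^{-\beta}$ and all large $n$.

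\subsection{Asymptotically powerless}

\begin{proof}[Proof of {\rm(a)} when every $l$ is hidden]
Fix $l$ and a template that shows it to be hidden. Write $F=(\hat F^l)^{[1/T]}$ and $k_l=\min(2^{l+1},n)$. Draw a uniform configuration, and let $W$ be the union of the $O_\ell$ over the active leaves that belong to the frame. It is an upper set.

At least a fraction $2^{-H}$ of the leaves of the complete tree are in the frame. With probability at least $2^{-H-1}$, therefore, at least $2^{-H-1}\prod_jN_j$ active leaves are in the frame. Their sets $C_\ell$ are disjoint and each has more than $w/2$ elements. Hence
\begin{equation}\label{size}
P(\#W\geq k_l/\Lambda_2)\geq1/\Lambda_2.
\end{equation}

We next produce p-values from the template experiment. Draw a fresh allocation, and let each $i$ read the observation in its reserved slot in the pool to which it is sent. If it is sent to no pool, let it read an independent uniform variable. This operation maps the template null to $P_0$. So the set $X'$ of hypotheses that read active slots satisfies $\tau(X',F)\leq\delta$.

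Condition on the active nodes, which determine $W$. For an active frame node $v$ at depth $j-1$, let $S_v$ be its slots reserved for members of the sets $E_c$ of its active children in the frame. By (\ref{uj}), $\#S_v\leq u_j$ or $u_j\geq R$. By Lemma \ref{samp}, the active slots at $v$ can be coupled to contain a $\rho$-sample of $S_v$, independently over $v$. A frame has at most $Hn$ non-leaf nodes, so all these couplings succeed except with probability $Hn^{-2}$.

By (A2), each $i\in W$ has a reserved slot in some $S_v$. Designate one such slot. Let $X$ consist of those $i\in W$ whose designated slot is both in the sample and read by $i$. Then $X$ is a $(\rho/L)$-sample of $W$, and $X\subset X'$ when the couplings succeed. By Lemma \ref{comp}(a),
\begin{equation}\label{hide}
\tau(W,F^{[\rho/L]})=\tau(X,F)\leq\delta+Hn^{-2}.
\end{equation}

Let $\Lambda_4=4LT\Lambda_3/\rho$. By (\ref{size}), (\ref{hide}) and Lemma \ref{grow}, there is a random upper set $W_l$ with $\#W_l\geq k_l$ and
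$$\tau(W_l,(\hat F^l)^{[4/\Lambda_4]})\leq(\log n)^{-3}+2n^{-1}.$$
By Lemma \ref{net}, $(F^l)^{[1/\Lambda_4]}\leq(\hat F^l)^{[4/\Lambda_4]}+t_0$ on $[t_0,1]$. For $\xi$ uniform, let $p$ be the $\xi$-quantile of the first of these distributions, and $p'$ the quantile of the second at $\xi-t_0$ modulo 1. Then $p'\leq\max(p,t_0)$ unless $\xi\leq t_0$. Lemma \ref{comp}(a) therefore gives
\begin{equation}\label{level}
\tau(W_l,(F^l)^{[1/\Lambda_4]})\leq(\log n)^{-3}+2n^{-1}+2nt_0\leq(\log n)^{-2}.
\end{equation}

Take the $W_l$ independent, and note that the last of them is $[n]$. List the elements of $W_0$, then the new elements of $W_1$, and so on, each batch in an order consistent with $\succ$. Since the $W_l$ are upper sets, this defines a random ranking $\sigma$. If $2^l\leq\sigma(i)<2^{l+1}$ then $\sigma(i)\leq k_l$. Thus $i\in W_{l'}$ for some $l'\leq l$, and $G_{\sigma(i)}\leq G_{2^{l'}}$.

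Let $\epsilon'\leq\epsilon/((m+1)\Lambda_4)$, and let $P$ be the average of $P_\sigma$ over this random ranking at mixing fraction $\epsilon'$. By Lemma \ref{comp}(b) and (\ref{level}),
$$\|P-P_0\|\leq(1+\log_2n)(\log n)^{-2}\leq\tfrac2{\log n}.$$
Every test has risk at least $1-\|P-P_0\|$. As $(m+1)\Lambda_4$ is moderate, (a) holds.
\end{proof}

\subsection{Asymptotically powerful}

\begin{proof}[Proof of {\rm(b)} when some $l$ is not hidden]
Write $F=\hat F^l$, and consider any template of size at least $2^l/\Lambda_1$. Let $\phi$ be the likelihood ratio test, with threshold 1, in its experiment for $F^{[1/T]}$. Let $\alpha$ be the size of $\phi$. The test is nonincreasing, and by invariance its power exceeds $\alpha+\delta$ under every configuration.

Given data from the experiment for $F$, create $T$ copies of the tree. Send each observation to its slot in one uniformly chosen copy, and fill the other slots with independent uniform variables. Let $\phi_1,\ldots,\phi_T$ be the values of $\phi$ on the copies. Under the null they are i.i.d.\ with mean $\alpha$.

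Under a fixed configuration each copy has marginal distribution $F^{[1/T]}$ in its active slots, independently over slots, so $E\phi_r>\alpha+\delta$. Let $Y_r$ be the indicator vector of the observations sent to copy $r$. Given these vectors the $\phi_r$ are independent, with means $\pi(Y_r)$ for a nondecreasing function $\pi$.

The indicators of independent placements of balls into boxes are negatively associated. In particular, the expectation of a product of nonnegative nonincreasing functions of disjoint groups of them is at most the product of the expectations (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998). Hence for $\theta>0$,
$$Ee^{-\theta\sum_r\phi_r}=E\prod_r\{1-(1-e^{-\theta})\pi(Y_r)\}\leq\prod_rEe^{-\theta\phi_r}.$$
Hoeffding's bound thus applies under both hypotheses. The test $\psi={\bf1}\{\sum_r\phi_r\geq T(\alpha+\delta/2)\}$ has both error probabilities at most $e^{-T\delta^2/2}\leq n^{-\log n}$.

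Let $Z$ be the likelihood ratio of the experiment for $F$. On $\{Z<Jn\}$ the alternative density is at most $Jn$ times the null density. So under the alternative, and hence under each configuration,
\begin{equation}\label{big}
P(Z<Jn)\leq P(\psi=0)+P(\psi=1,Z<Jn)\leq(1+Jn)n^{-\log n}\leq\tfrac1{2n}.
\end{equation}

Now let $\sigma$ be any ranking, and apply Lemma \ref{find} to $U=\{i:\sigma(i)\leq2^l\}$. Condition on allocations for which its conclusion holds. For the template, allocation and configuration that it provides, the observations are independent under $P_\sigma$. Their distribution functions are at least $F^l\geq F$ in the active slots and at least $F_0$ elsewhere. Since $Z$ is nonincreasing, (\ref{big}) still holds. As $\ALR\geq Z/J$, (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{find}]
By Lemma \ref{skel}, and because a skeleton has a moderate number of frames, some frame has $\nu$ leaves with $O_\ell\subset U$, where $\#U/(w\nu)$ is moderate. Say that such a leaf {\it survives} an allocation if, for the node $v$ at each depth $j$ on its path, at least
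$$r_j=\max\{\min(s_j,R),\lfloor s_j/(4L)\rfloor\}$$
elements of $E_v\cap O_\ell$ are sent to the pool of the parent of $v$.

By (A2), $\#(E_v\cap O_\ell)\geq\max\{s_j/4,\min(s_j,R)\}$. A binomial variable is at least the integer part of its mean with probability at least $\frac12$ (Kaas and Buhrman, 1980). Whichever term attains the maximum in $r_j$, the requirement at depth $j$ thus has probability at least $L^{-R}$. The sets on a path are disjoint, so each leaf survives with probability at least $L^{-RH}$.

Hence at least $\frac12L^{-RH}\nu$ leaves survive with probability at least $\frac12L^{-RH}$. This happens for one of the $n$ allocations, except with probability at most $\exp(-\frac12nL^{-RH})\leq\frac1{2n}$.

Apply Lemma \ref{reg} to the survivors, and take the largest class, with degree bounds $D_j'$. Let $N_j=\lceil D_j'/2\rceil$, and replace $N_j$ by 1 if $0<s_j<R$ and $N_j<2^R$. This gives a template of size at least
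$$w\cdot2^{-(R+1)H}\cdot(1+\log_2B)^{-H}\cdot\tfrac12L^{-RH}\nu\geq\#U/\Lambda_1$$
for a moderate $\Lambda_1$. Within the subtree spanned by the class, activate the root and then $N_j$ children of each active node at depth $j-1$.

It remains to see that such a node receives at least $u_j$ elements of $U$. If $s_j\geq R$, $s_j=0$ or $N_j=1$, then $u_j=r_j$, and one active child supplies them. Otherwise $0<s_j<R$, $N_j\geq2^R$ and $u_j=R$. The whole set $E_c$ of each active child then lies in $U$ and is sent to this node. By (A1) there are at least $2^R$ distinct such sets, so their union has at least $R$ elements.
\end{proof}

\subsection{Proofs of Lemmas \ref{skel}--\ref{net}}

By repeating a coordinate we may take $d=3$. Replace each coordinate by its rank, breaking ties first by the lexicographic order of the whole vector and then in favour of the smaller index. The $x_i$ are now distinct points of the grid $\Omega=[2^m]^3$, and for $i\neq j$ we have $i\succ j$ exactly when $x_i\geq x_j$. Upper sets of $\Omega$ are defined by the coordinatewise order. A {\it box} is a product of three dyadic intervals, and its {\it shape} is the triple of its side lengths.

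\begin{lem}\label{cut}
For every upper set $V\subset\Omega$ one can construct in polynomial time a binary tree of boxes with root $\Omega$, in which the children of a box are its two halves in some direction, such that each leaf is inside $V$ or disjoint from $V$, and each axis-parallel line meets at most $13(m+1)^5$ boxes of the tree.
\end{lem}

\begin{proof}
Call a box {\it mixed} if its top corner is in $V$ and its bottom corner is not. Any other box is inside $V$ or disjoint from it, and is made a leaf. A mixed box is {\it flanked} in direction $c$ if its two adjacent translates in that direction lie in $\Omega$ and are mixed.

Halve a mixed box in the first direction in which it has length greater than 1 and is not flanked. If there is no such direction, call the box {\it exceptional}, and halve it in the first direction in which it has length greater than 1.

Suppose that $I_1\times I_2\times I_3$ is flanked in direction 2 and that $I_1'\times I_2\times I_3$ is flanked in direction 3. Then
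$$(\max I_1,\min I_2-1,\max I_3)\in V,\qquad(\min I_1',\min I_2,\max I_3+1)\notin V,$$
and therefore
\begin{equation}\label{flank}
\max I_1>\min I_1'.
\end{equation}
The same holds with the directions permuted. Taking $I_1'=I_1$, a box flanked in two directions has length greater than 1 in the third. A box whose only side of length greater than 1 is in direction $c$ is not flanked in direction $c$, since otherwise its bottom corner would be in $V$. It follows that an exceptional box is flanked in all three directions. By (\ref{flank}) again, an axis-parallel line meets at most one exceptional box of each shape.

Fix a shape and a line, say in direction 1. Let $Q^1,\ldots,Q^r$ be the mixed boxes of the tree that have this shape and meet the line, from left to right. For $3\leq s\leq r-2$, the first side of $Q^s$ was created by halving an ancestor $Q^*$ in direction 1. The first side of $Q^*$ lies strictly between those of $Q^1$ and $Q^r$, and its other two sides contain theirs.

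The left translate of $Q^*$ thus lies in $\Omega$. Its top corner dominates that of $Q^1$ and its bottom corner is below that of $Q^*$, so it is mixed. The right translate is mixed by the same argument with $Q^r$. Hence $Q^*$ is flanked in the direction in which it was halved, and must be exceptional.

There are at most $(m+1)^2$ possible shapes of $Q^*$, and each $Q^*$ accounts for at most two values of $s$. So $r\leq4+2(m+1)^2$. Summing over the $(m+1)^3$ shapes, the line meets at most $6(m+1)^5$ mixed boxes of the tree. Every box of the tree that it meets is the root or a child of one of these.
\end{proof}

\begin{proof}[Proof of Lemma \ref{skel}]
We first attach a skeleton to each upper set $V\subset\Omega$ containing some $x_i$. Its leaves correspond to the leaf boxes $Q\subset V$ of Lemma \ref{cut} that contain some $x_i$. If $Q$ has bottom corner $q$, let
$$C_\ell=\{i:x_i\in Q\},\qquad O_\ell=\{i:x_i\geq q\}.$$
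For $0\leq j\leq R$, let $Q_j$ be the ancestor of $Q$ at depth $j\lceil3m/R\rceil$, or $Q$ itself if its depth is no larger. The binary tree has depth at most $3m$, so $Q_0=\Omega$ and $Q_R=Q$.

For a box $Q'$, let $S(Q')$ be the set of $i$ such that at least two coordinates of $x_i$ lie in the corresponding sides of $Q'$. Equivalently, an axis-parallel line through $x_i$ meets $Q'$. By Lemma \ref{cut}, each $i$ lies in $S(Q')$ for at most $39(m+1)^5$ boxes of the tree.

Let $1\leq j\leq R$. Within $S(Q_{j-1})\setminus S(Q_j)$ consider four classes of points. In class 0, all three coordinates lie above the sides of $Q_j$. In class $c\in\{1,2,3\}$, coordinate $c$ lies in its side of $Q_j$ and the other two lie above theirs. Since $q\in Q_j$, the part of $O_\ell$ in $S(Q_{j-1})\setminus S(Q_j)$ consists of all of class 0 and, for each $c$, an initial segment of class $c$ in decreasing order of coordinate $c$.

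Extend each segment from its length $r$ to length $\langle r\rangle$, or to the whole class if that is shorter. Let $E^j$ be the union of class 0 and the three extended segments. Given $Q_{j-1}$ and $Q_j$, there are at most $(R+m+1)^3$ possibilities for $E^j$. Let $E^{R+1}=O_\ell\cap S(Q)$.

The skeleton is the tree of initial parts of the sequences
$$(E^1,Q_1,E^2,Q_2,\ldots,E^R,Q_R,E^{R+1}).$$
A node whose last entry is $E^j$ carries that set, and a node whose last entry is a box carries the empty set. The depth is $H$ and there are at most $B$ children per node. The sets $E^j$ on a path are disjoint and cover $O_\ell$, and nonempty sets of siblings are distinct. A segment is extended only if it has more than $R$ elements, and it at most doubles. This gives (A2).

Only nodes at even depth $2j$ have nonempty pools, and such a pool lies in $S(Q_j)$. For each $j$, a box occurs as $Q_j$ at no more than $(R+m+1)^{3R}$ of these nodes. So each $i$ lies in at most $L$ pools, and (A1) holds.

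It remains to select polynomially many sets $V$. For $x_i\in V$, let $q_V(i)$ be the bottom corner of the leaf box containing $x_i$. Consider the following linear system in the values of a function $g:\Omega\to[0,1]$:
\begin{gather}
g\mbox{ is nondecreasing},\qquad\sum_ig(x_i)=1,\label{lp1}\\
\sum_{i:\,x_i\in V}g(q_V(i))\leq\frac1{4m+8}\quad\mbox{for every upper set }V\subset\Omega.\label{lp2}
\end{gather}
Suppose that $g$ satisfies (\ref{lp1}). The points with $g(x_i)<2^{-m-1}$ contribute less than $\frac12$ to the sum. So for some $0\leq l\leq m+1$, the points with $2^{-l}\leq g(x_i)<2^{1-l}$ contribute at least $1/(2m+4)$. Take $V=\{g\geq2^{-l}\}$. For these points $q_V(i)\in V$, so $g(q_V(i))>g(x_i)/2$, and (\ref{lp2}) is violated.

The system is thus infeasible, and for any rational $g$ we can find a violated constraint in polynomial time. Given such a separation routine for a system with polynomially many variables and constraints of polynomial encoding length, the ellipsoid method decides feasibility in polynomial time (Gr\"otschel, Lov\'asz and Schrijver, 1988, Chapter 6). The polynomially many constraints returned during the run are already infeasible, since the same run is valid for that subsystem. We list the skeletons of the sets $V$ that occur in them.

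Let $U\subset[n]$ be a nonempty upper set, and let $\tilde U=\{y\in\Omega:y\geq x_i\mbox{ for some }i\in U\}$. Then $g={\bf1}_{\tilde U}/\#U$ satisfies (\ref{lp1}), so it violates (\ref{lp2}) for a listed $V$. More than $\#U/(4m+8)$ of the $x_i$ then lie in leaf boxes $Q\subset V$ whose bottom corners are in $\tilde U$. For these leaves $O_\ell\subset U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reg}]
Start with one class, and refine it for $j=H,H-1,\ldots,1$. At step $j$, count the children of each node at depth $j-1$ in the subtree spanned by a current class, and round the count up to a power of two. Split the class according to this value at the ancestor of each leaf. There are at most $1+\log_2B$ values. Neither this step nor a later one separates two leaves of the class that have the same ancestor at depth $j-1$, so the counts are preserved.
\end{proof}

\begin{proof}[Proof of Lemma \ref{net}]
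The function $\Delta=F-F_0$ is concave and nonnegative, and vanishes at 0 and 1. So $\Delta(t)/t$ is nonincreasing and $\Delta(t)/(1-t)$ is nondecreasing. If $\Delta(\frac12)<t_0/2$ then $\Delta\leq t_0$, and we take $\hat F=F_0$.

Otherwise consider the knots $2^{-l}$ and $1-2^{-l}$, $1\leq l\leq3m$. On the closed interval between adjacent knots, $\Delta$ is at most twice its value at either end. Round the values at the knots down to powers of two. Let $\hat\Delta$ be the least concave majorant of the rounded values and of the value 0 at 0 and 1.

Then $\hat\Delta\leq\Delta$, so $\hat F=F_0+\hat\Delta$ is concave and at most $\hat F(1)=1$, and hence lies in $\cF$. Moreover $\Delta\leq4\hat\Delta$ on $[t_0,1-t_0]$, and $\Delta\leq t_0$ on $[1-t_0,1]$. The rounded value at $\frac12$ has at most $3m+1$ possibilities, and rounded values at adjacent knots have ratio $\frac12$, 1 or 2. We enumerate these at most $(3m+1)3^{6m}$ sequences and keep those that give members of $\cF$.
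\end{proof}

\section{Proof of Theorem \ref{thm2}}

\subsection{Asymptotically powerless subset tests}

Choose $n^{3/14}$ chains uniformly at random and give their elements the top $k$ ranks. Let $P$ denote probability under the resulting mixture of alternatives. The non-null hypotheses form an $\epsilon$-sample $X$ of the chosen chains. Let $\Gamma$ be the event that no chain contains three elements of $X$. Then
$$P(\Gamma^c)\leq n^{3/14}(\sqrt n\,\epsilon)^3=n^{-3\gamma}.$$

Fix a nonempty set $A$, with $s$ elements in total and $s_g$ in chain $g$. Let $\mu=st\leq n^{2/7}$ and $Y=\#(X\cap A)$. For $y\geq0$ and integers $r\geq0$,
$${\bf1}\{r\leq2\}(1+y)^r\leq1+ry+\tbinom r2y^2.$$
For $r\sim{\rm Binomial}(s_g,\epsilon)$ the right side has mean at most $1+s_g\epsilon y+(s_g\epsilon y)^2$. Any $j$ given chains are all chosen with probability at most $n^{-2j/7}$. Expanding the product over the chosen chains therefore gives
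\begin{equation}\label{mgf}
\log E[{\bf1}_\Gamma(1+y)^Y]\leq n^{-2/7}\{s\epsilon y+s\min(s,\sqrt n)\epsilon^2y^2\}.
\end{equation}

Let $N=\#\{i\in A:p_i\leq t\}$. On $\Gamma$, the vector $(p_i)_{i\in A}$ has sub-probability density $E_X[{\bf1}_\Gamma\prod_{i\in X\cap A}t^{-1}{\bf1}\{p_i\leq t\}]$. Its average over permutations of $A$ is
\begin{equation}\label{sym}
E_X\Big[{\bf1}_\Gamma\,t^{-Y}\tbinom NY\big/\tbinom sY\Big]\leq E_X[{\bf1}_\Gamma(N/\mu)^Y].
\end{equation}
Let $z=n^{\gamma/2}\sqrt{\max(1,\mu)}$. For $N\leq\mu+z$, (\ref{mgf}) with $y=z/\mu$ bounds the logarithm of (\ref{sym}) by
$$n^{-1/7-\gamma}z+n^{-2\gamma}z^2/\max(1,\mu)\leq2n^{-\gamma/2}.$$

The count $N$ can be coupled to be at most $Y$ plus a ${\rm Binomial}(s,t)$ variable. By Bernstein's inequality the latter exceeds $\mu+z/2$ with probability at most $\exp(-n^{\gamma/2}/10)$. By (\ref{mgf}) with $y=1$, $E[{\bf1}_\Gamma2^Y]\leq e^{2\sqrt\mu}$, so $P(\Gamma,Y>z/2)$ obeys the same bound.

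Since $\mathcal E_j$ is invariant under permutations of $A_j$, its probability can be computed from the averaged density. Therefore
$$P(\mathcal E_j\cap\Gamma)\leq e^{2n^{-\gamma/2}}P_0(\mathcal E_j)+2\exp(-n^{\gamma/2}/10).$$
Summing over $j\leq M$ and adding $P(\Gamma^c)$ shows that the average power, and hence the minimum power, is at most $\alpha+o(1)$.

\subsection{Asymptotically powerful average likelihood ratio}

We exhibit an asymptotically powerful test for each $0<\gamma<\frac1{56}$. This gives $b\geq\frac47+\frac1{56}$, and Theorem \ref{thm1} completes the proof. Let $\kappa=\frac1{28}-2\gamma>0$.

For each power of two $w\leq\sqrt n$, consider the top $w$ hypotheses of every chain. If $w\leq n^{13/28}$, let $S_w$ be the number of these with $p_i\leq t$. If $w>n^{13/28}$, let $S_w$ be the number of chains in which at least two of them have $p_i\leq t$. Let $\mu_w=E_0S_w$, and reject if
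$$S_w-\mu_w\geq n^{\kappa/4}(1+\sqrt{\mu_w})\quad\mbox{for some }w.$$
Each $S_w$ is a sum of independent indicators, so its variance is at most its mean. By Chebyshev's inequality the size tends to 0.

Under any ranking, the top $k$ ranks form a top segment in each chain. Grouping the segment lengths dyadically, there is a $w$ for which at least $k/(2w\log_2n)$ segments have length at least $w$. The other chains contribute at least their null means to $E_\sigma S_w$. Below, $c$ denotes positive absolute constants.

If $w\leq n^{13/28}$, then $\mu_w=\sqrt n\,wt\leq n^{1/4}$, and
$$E_\sigma S_w-\mu_w\geq ck\epsilon/\log n=cn^{1/8+\kappa/2}/\log n.$$
If $w>n^{13/28}$, then $\sqrt{\mu_w}\leq n^{1/4}wt=wn^{-13/28}$. Since $w\epsilon\leq1$ and $t=o(\epsilon)$, each segment of length at least $w$ adds at least $c(w\epsilon)^2$ to the mean, so
$$E_\sigma S_w-\mu_w\geq ckw\epsilon^2/\log n=cn^\kappa wn^{-13/28}/\log n.$$
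In both cases $E_\sigma S_w-\mu_w\geq n^{\kappa/3}(1+\sqrt{\mu_w})$. By Chebyshev's inequality the power tends to 1, uniformly in $\sigma$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. {\it Ann. Statist.} {\bf38}.

Arias-Castro, E., Cand\`es, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. {\it Ann. Statist.} {\bf36}.

Bentley, J. L. (1979). Decomposable searching problems. {\it Inform. Process. Lett.} {\bf8}.

Birnbaum, A. (1954). Combining independent tests of significance. {\it J. Amer. Statist. Assoc.} {\bf49}.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Trans. Inform. Theory} {\bf60}.

Chan, H. P. (2023). Thresholding the higher criticism test statistics for optimality in a heterogeneous setting. arXiv:2311.03763.

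Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. {\it Statist. Sinica} {\bf23}.

Choi, I., Patil, P. and Rinaldo, A. (2026). On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

Ditzhaus, M. (2019). Signal detection via Phi-divergences for general mixtures. {\it Bernoulli} {\bf25}.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} {\bf32}.

Donoho, D. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. {\it Ann. Statist.} {\bf50}.

Duan, B., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2020). Interactive martingale tests for the global null. {\it Electron. J. Stat.} {\bf14}.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. {\it Random Structures Algorithms} {\bf13}.

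Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). {\it Geometric Algorithms and Combinatorial Optimization}. Springer.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} {\bf6}.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. {\it Ann. Statist.} {\bf11}.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. {\it Statist. Neerlandica} {\bf34}.

Keleti, T. and Shmerkin, P. (2019). New bounds on the dimensions of planar distance sets. {\it Geom. Funct. Anal.} {\bf29}.

Kou, J. and Walther, G. (2022). Large-scale inference with block structure. {\it Ann. Statist.} {\bf50}.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. {\it Ann. Statist.} {\bf47}.
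\par}

\end{document}
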